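\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\bP}{\bar{\Phi}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\begin{document}

\title{The Long-Coherence Capacity Region of Fading Multilevel Broadcast Channels with Transmitter Side Information and Unordered Common-Message Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-antenna block-fading Gaussian broadcast channel (BC) with Gaussian interference that fades together with the input and is known non-causally at the transmitter only. Each receiver knows its own gain, and all terminals share a finite-valued partial description of the gains. A common message is sent to all $J$ receivers. Further messages are sent to $K$ of them, whose gains are stochastically ordered. The other receivers need not be comparable with these or with each other. For all $J$ and $K$, and all fading laws with a finite logarithmic moment, we determine the limit of the ergodic capacity region as the coherence length grows. We also prove that this limit is an outer bound for every coherence length. For $K=1$ no ordering is assumed at all. The region is described by a convex program over functions of one variable. It has a closed form when there is no interference and the transmitter knows the gains of the $K$ ordered receivers.
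\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{roadcast} channels \cite{cover} with degraded message sets are solved for two receivers \cite{km}, but a third receiver changes the problem. Suppose that a common message goes to three receivers and a private message goes to the first one. Nair and El Gamal \cite{ne} found the capacity region of the multilevel BC (MBC) \cite{borade}, in which the second receiver is a degraded version of the first. Their third receiver decodes the common message indirectly, through a part of the private message. For general channels they gave inner and outer bounds. The difficulty is that two unordered receivers may want to use different parts of the private message.

Non-causal side information (SI) at the transmitter \cite{gp} is a second difficulty. For this setting Steinberg \cite{steinberg} obtained only inner and outer bounds, even for the degraded BC. Additive Gaussian SI costs nothing when the gains are known to the transmitter \cite{costa,kim}, but Costa's precoder depends on the gain. For unknown gains, linear precoders were studied in \cite{zhang,bb} and compound models in \cite{ps}. The single-user scalar capacity was found to within one bit in \cite{hindy}.

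Unknown gains are a difficulty even without SI. The fading BC is solved under perfect channel state information at the transmitter (CSIT) \cite{li}. Without CSIT, Tse and Yates \cite{ty} found the two-user private-message region to within a constant gap, and Gaussian inputs can be suboptimal \cite{abbe}. Bounds for partial CSIT are given in \cite{farsani}.

Bahrami and Hodtani \cite{bh} considered these questions for three receivers. They gave an inner bound for the MBC with SI at the transmitter only. They also gave bounds for a fading BC with ordered gains and partial CSIT, and showed that these meet under perfect CSIT. Here we treat unordered receivers, transmitter-only SI and partial CSIT in one Gaussian model, and we find its exact capacity region in the limit of slow fading.

\textbf{Our results:} There are $J$ receivers, all of which want a common message. The first $K$ are stochastically ordered and want further messages.
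\begin{itemize}
\item First, we give a region $\cR$ that is achievable as the coherence length $L$ tends to infinity. The code splits the messages over a grid indexed by power and by gain. Different receivers can then use incomparable parts of the grid for indirect decoding, with no loss in rate.
\item Second, we prove that $\cR$ is an outer bound for every $L$. The main step is a closure operation on mutual information, viewed as a submodular function of the gains. It separates the effect of the SI from that of the unordered receivers.
\item Third, we conclude that the capacity region converges to $\cR$. For $K=1$ this holds for any number of receivers with no degradedness or less noisy assumption.
\item Fourth, we evaluate $\cR$ in closed form when there is no interference and the gains of the first $K$ receivers are known to the transmitter.
\end{itemize}
For a fixed $L$ we claim only the outer bound. We do not treat two unordered receivers that both have private messages.

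Several ingredients come from earlier work. Our profiles express Costa's concavity of entropy power \cite{costaepi}, or equivalently the single crossing property of the minimum mean-square error (MMSE) \cite{gwsv}. The information curves of layered Gaussian codes were computed in \cite{mgs,bustin} and are related to Derrida's tree model \cite{derrida}. The converse uses the ideas of channel enhancement \cite{wss,ty}, of the auxiliary variables in \cite{ne}, and of the monotone closure of a submodular function \cite{lovasz}. Correlation with a Gaussian vector was recently related to the integrated MMSE in \cite{zadik,subg,immse}, and \cite{immse} has a dimension-dependent bound. Lemma~\ref{lem:corr} is a bound of this kind in which each block has its own noise schedule.

\textbf{Notation:} Logarithms are natural, $\psi(x)=\log(1+x)$, $\psi_B(g)=\psi(Bg)$ and $x^+=\max(x,0)$. For vectors, $\le$, $\wedge$ (minimum) and $\vee$ (maximum) act coordinatewise. We write $s_{<i}$ and $s_{>i}$ for the coordinates before and after $i$, and $\langle x,y\rangle=\operatorname{Re}x^*y$. A standard Gaussian vector has law $\mathcal{CN}(0,I)$.

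\textbf{Paper Organization:} Section II contains the tools, the model and the region. Sections III and IV prove the inner and outer bounds. Section V gives the capacity theorems, and Section VI concludes.

\section{Basic Definitions and Preliminaries}

\subsection{Preliminaries}
We use three known results. Let $T=(T_1,\dots,T_N)$, where $T_i\in\mathbb{C}^L$ and $\E\|T_i\|^2=LB_i<\infty$. Let $M$ be any random variable, and let $Z$ be standard Gaussian and independent of $(T,M)$. For $s\in[0,\infty)^N$ put $Y(s)=(\sqrt{s_i}\,T_i+Z_i)_{i\le N}$.

\textbf{I-MMSE Lemma} \cite{gsv,pv,gwsv}: The function $\Phi(s)=I(T;Y(s)\mid M)/L$ is continuous. It is continuously differentiable in the positive coordinates of $s$, with
\[
\frac{\partial\Phi}{\partial s_i}=\varepsilon_i(s)\triangleq\frac1L\,\E\big\|T_i-\E[T_i\mid Y(s),M]\big\|^2 .
\]
Moreover $\varepsilon_i(0)\le B_i$, and
\begin{equation}\label{eq:cross}
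\varepsilon_i(t)\le\frac{\varepsilon_i(s)}{1+(t_i-s_i)\varepsilon_i(s)}\qquad\text{for } s\le t .
\end{equation}
To see \eqref{eq:cross}, note that $Y(t)$ is equivalent to $Y(s)$ together with an observation that has gains $t-s$ and fresh noise. Estimate the remaining error linearly from the new observation.

\textbf{Heat Flow Lemma} \cite{ags,ds}: Let $X\in\mathbb{C}^n$ have finite second moment, let $Z$ be an independent standard Gaussian vector, and let $W$ be a nondegenerate Gaussian vector. Let $\corr(X,W)$ be the maximum of $\E\langle X,W\rangle$ over all couplings. Then
\begin{equation}\label{eq:evi}
\corr(X+Z,W)-\corr(X,W)\ge\frac n2+\frac14\big(h(W)-h(X+Z)\big).
\end{equation}
This is the integrated evolution variational inequality
$\mathsf{W}_2^2(X+Z,W)-\mathsf{W}_2^2(X,W)\le\frac12\big(h(X+Z)-h(W)\big)$
for the quadratic Wasserstein distance $\mathsf{W}_2$, with the squares expanded.

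\textbf{Transport Lemma} \cite{talagrand}: If $W$ is standard Gaussian in $\mathbb{C}^n$, then $\mathsf{W}_2^2(X,W)\le D(P_X\|P_W)$ for every $X$.

\subsection{Definitions}
\textbf{Definition 1:} There are $J\ge K\ge1$ receivers. In block $i=1,\dots,N$, receiver $j$ observes
\[
Y_{j,i}=H_{j,i}(X_i+S_i)+Z_{j,i}\in\mathbb{C}^L .
\]
The noise is standard Gaussian. The SI has i.i.d.\ $\mathcal{CN}(0,Q)$ entries, with $Q\ge0$. The tuples $(H_{1,i},\dots,H_{J,i},\Omega_i)$ are i.i.d.\ over blocks, with a law that does not depend on $L$. The partial CSIT $\Omega$ takes finitely many values $\omega$, with probabilities $p_\omega>0$. Fading, SI, noise and messages are mutually independent. The gains $G_j=|H_j|^2$ satisfy $\E\psi(G_j)<\infty$, and
\begin{equation}\label{eq:order}
\Pr(G_1>g\mid\Omega=\omega)\ge\dots\ge\Pr(G_K>g\mid\Omega=\omega)\qquad\text{for all } g,\omega .
\end{equation}
No order is imposed on receivers $K+1,\dots,J$.

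\textbf{Definition 2:} The messages $m_0,\dots,m_K$ are independent and uniform, with rates $R_0,\dots,R_K$ per channel use. Every receiver wants $m_0$. Receiver $k\le K$ also wants $m_k,\dots,m_K$. The encoder knows $S^N$ and $\Omega^N$, may use private randomness, and satisfies $\sum_i\E\|X_i\|^2\le NLP$, where $P>0$. Receiver $j$ knows $H_j^N$ and $\Omega^N$, but not $S^N$. The capacity region $\cC_L$ is the closure of the set of rates achievable with vanishing average error probability as $N\to\infty$.

The error probability of receiver $j$ depends on the fading only through the law of $(H_j,\Omega)$, and each receiver can remove its phase. We may therefore take $H_j=\sqrt{G_j}$, and take $G_1,\dots,G_K$ to be their conditional quantiles at one uniform variable $\xi\in(0,1)$ that is independent of $\Omega$. From now on, $G_1\ge\dots\ge G_K$, and each of these gains is nondecreasing in $\xi$. Put
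\[
G_k^-=G_{k+1}\quad(k<K),\qquad G_K^-=0 .
\]

\textbf{Definition 3:} A \emph{profile} of power $B\ge0$ is a function $u$ on $[0,\infty)$ such that $0\le u\le\psi_B$ and $e^u$ is concave. These functions form the set $\cP_B$. Adding arbitrary real constants to them gives the set $\cQ_B$. We write $u\preceq v$ if $v-u$ is nondecreasing. We also define
\[
\Gamma(u)=\frac12\int_0^\infty\big(1-e^{-u(g)/2}\big)g^{-3/2}\,dg .
\]
The functional $\Gamma$ is concave, and $\Gamma(u)\le\Gamma(\psi_B)=\sqrt B$ on $\cP_B$.

\begin{lemma}\label{lem:prof}
(a) $u\in\cP_B$ if and only if there is a nonincreasing $D:(0,\infty)\to[0,B]$, called the residual power of $u$, such that
\[
u(g)=\int_0^g\frac{D(x)}{1+xD(x)}\,dx .
\]
We take $D$ right-continuous. The order $\preceq$ is then the pointwise order of residual powers.

(b) An average of profiles is a profile of the average power. The set $\cP_B$ is compact under locally uniform convergence, and such convergence implies convergence of the derivatives almost everywhere.

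(c) $\cQ_B$ is closed under real-valued pointwise limits and infima. It is also closed under the following \emph{splicing}. Let $f,\tilde f\in\cQ_B$ satisfy $\tilde f\le f$ on an interval, with equality at those endpoints that lie in $(0,\infty)$. Then replacing $f$ by $\tilde f$ on the interval gives a member of $\cQ_B$.
\end{lemma}

\begin{IEEEproof}
(a) Put $\varphi=e^u$ and $D(x)=\varphi'(x)/(\varphi(x)-x\varphi'(x))$, using right derivatives. The numerator is nonincreasing and lies in $[0,B]$. The denominator is the intercept of a tangent, so it is nondecreasing and at least $1$. Also $u'=D/(1+xD)$. Conversely, monotonicity of $D$ gives $u(g)-u(x)\le\psi(gD(x))-\psi(xD(x))$ for all $g$. Hence $e^u$ has a supporting line at every $x>0$.

(b) A geometric mean of positive concave functions is concave, and $\psi(Bg)$ is concave in $B$. Profiles are $B$-Lipschitz, which gives compactness. Derivatives of convergent concave functions converge almost everywhere.

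(c) The class is defined by concavity of $e^f$ and by $0\le f-f(0)\le\psi_B$. Both conditions pass to limits and infima. Splicing can only lower the right slope at the left endpoint and raise the left slope at the right endpoint, so it preserves concavity. The bound $0\le f'\le\psi_B'$ holds on each piece.
\end{IEEEproof}

By \eqref{eq:cross}, the quantity $1/\varepsilon_i(s)-s_i$ is nondecreasing in $s$ and at least $1/B_i$. Part (a) therefore gives the following fact.
\begin{equation}\label{eq:path}
\text{If $x\mapsto s(x)$ is nondecreasing and $s_i(x)=x$, then }\ g\mapsto\int_0^g\varepsilon_i(s(x))\,dx\ \text{ lies in }\cP_{B_i}.
\end{equation}

\textbf{Definition 4:} A \emph{design} consists, for each $\omega$, of a number $B\ge0$ and profiles in $\cP_B$ satisfying
\[
u_0\preceq u_1\preceq\dots\preceq u_K,\qquad u_0\preceq v_j\preceq u_K\quad(j=1,\dots,J).
\]
Inside an expectation these objects are taken at $\omega=\Omega$. The region $\cR$ is the set of nonnegative $(R_0,\dots,R_K)$ for which some design satisfies
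\begin{align}
\sum_{l=k}^KR_l&\le\sum_{l=k}^K\E\big[u_l(G_l)-u_{l-1}(G_l)\big],&&k=1,\dots,K,\label{eq:Ra}\\
R_0&\le\E\Big[\psi(BG_j)-v_j(G_j)-\sum_{k=1}^K\int_{G_k^-}^{G_k}(u_k'-v_j')^+\,dg\Big],&&j=1,\dots,J,\label{eq:Rb}\\
P&\ge\E\big[B+Q-2\sqrt Q\,\Gamma(u_0)\big].\label{eq:Rc}
\end{align}

Here $B$ is the power of $X+S$. The value $u_0(g)$ is the information about $X+S$ that a receiver of gain $g$ still collects when it knows all the messages. This remaining randomness lets $X+S$ follow the interference, and $\Gamma(u_0)$ is the correlation it allows. The band between $u_{k-1}$ and $u_k$ carries the $k$th layer of data. Receiver $j$ decodes $m_0$ through everything above $v_j$. The integrals in \eqref{eq:Rb} are the rate of the other data in that part.

The constraints are convex in the design, and \eqref{eq:Rc} bounds $B$. By Lemma~\ref{lem:prof}(b) and dominated convergence, their right sides are continuous. Hence $\cR$ is convex and compact.

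\section{Achievable Rate Region with Non-causal Side Information at the Transmitter}

\begin{theorem}\label{th:in}
For every $R\in\cR$ and $\eta>0$, the tuple $\big((R_k-\eta)^+\big)_{k=0}^K$ lies in $\cC_L$ for all large $L$.
\end{theorem}

\textbf{Remark 1:} In block $i$ the encoder below uses only the messages, $\Omega_i$ and $S_i$. The profiles $v_1,\dots,v_J$ need not be comparable, so the auxiliary variables of the different receivers need not form a Markov chain.

\begin{IEEEproof}
The first three steps are carried out separately for each $\omega$.

\textbf{Grid:} Fix an integer $n$. Put $d_h=B(1-h/n)$ for $0\le h\le n$, and $g_l=l/n$ for $0\le l\le n^2$. Replace each residual power $D$ on $[g_{l-1},g_l)$ by the largest $d_h\le D(g_l)$, and by $0$ on $[n,\infty)$. This preserves the order of the profiles, and the right sides of \eqref{eq:Ra}--\eqref{eq:Rc} converge as $n\to\infty$. A small excess of power can be removed by adding a small fraction of silent blocks. So it suffices to treat such \emph{step profiles}.

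For $1\le h\le n$ put $\rho_h(g)=\psi(d_{h-1}g)-\psi(d_hg)$, a nondecreasing function. A step profile is described by integers $0\le\ell_1\le\dots\le\ell_n\le n^2$, where $D\ge d_{h-1}$ exactly on $(0,g_{\ell_h})$. (If $B=0$, take all $\ell_h=0$.) Differentiation shows that
\begin{equation}\label{eq:step}
u(g)=\sum_{h=1}^n\rho_h(g\wedge g_{\ell_h}).
\end{equation}
Call a pair $(h,l)$ with $h,l\ge1$ a \emph{cell}. It lies \emph{below} $u$ if $l\le\ell_h$, and \emph{above} $u$ otherwise. Its weight is the nondecreasing function
\[
w_{h,l}(g)=\rho_h(g\wedge g_l)-\rho_h(g\wedge g_{l-1}).
\]
Thus $u$ is the sum of the weights of the cells below it. One can pass from a step profile to a smaller one through step profiles, removing one cell at a time: always decrease the first $\ell_h$ that is still too large.

\textbf{Auxiliary variables:} Let $b_{h,l}=\lceil e^{L\rho_h(g_l)}\rceil$, so that $b_{h,0}=1$. Take a tree of depth $n$ in which every node of depth $h-1$ has $b_{h,n^2}$ children. Label its non-root nodes with independent standard Gaussian vectors in $\mathbb{C}^L$, and call the family of labels $V_\circ$. For each cell, let $V_{h,l}$ be a uniformly random injection from $\{1,\dots,b_{h,l-1}\}$ to $\{1,\dots,b_{h,l}\}$. All these variables are independent.

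Select the path that takes child number $V_{h,n^2}\circ\dots\circ V_{h,1}(1)$ at depth $h$. Let $A_1,\dots,A_n$ be its labels, and put
\[
T=\sqrt{B/n}\,(A_1+\dots+A_n).
\]
For a step profile $u$, let $V(u)$ consist of $V_\circ$ and the variables of all cells above $u$. Given $V(u)$, the path is uniform in a subtree with branching numbers $b_{h,\ell_h}$. The labels of this subtree are i.i.d.\ standard Gaussian.

\begin{lemma}\label{lem:tree}
Let $O=\sum_h\alpha_hA_h+\alpha Z$, with real coefficients, $\alpha>0$, and independent standard Gaussian $Z$. Put
$\iota_h=\log\frac{\alpha^2+\sum_r\alpha_r^2}{\alpha^2+\sum_{r>h}\alpha_r^2}$. Then, as $L\to\infty$,
\[
\frac1LI(V(u);O)\to\max_{0\le h\le n}\Big[\iota_h-\sum_{r\le h}\rho_r(g_{\ell_r})\Big].
\]
\end{lemma}

\emph{Proof of the lemma.} Put $\beta_h=\prod_{r\le h}b_{r,\ell_r}$. Given $V(u)$, the first $h$ nodes of the path take $\beta_h$ values. Hence
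\[
I(V(u);O)\ge I(A_1,\dots,A_h;O)-\log\beta_h=L\iota_h-\log\beta_h .
\]
For the upper bound, the density $p(O\mid V(u))$ is the average of the likelihoods of the paths of the subtree. Condition on the true path, its labels and $O$. A path that shares exactly $h$ labeled nodes with the true one has expected likelihood $p(O\mid A_1,\dots,A_h)$. Such paths form a fraction at most $1/\beta_h$ of all paths. Jensen's inequality gives
\[
I(V(u);O)\le\E\log\sum_{h=0}^n\frac{p(O\mid A_1,\dots,A_h)}{\beta_h\,p(O)} .
\]
The $h$th log-likelihood ratio is a sum of $L$ i.i.d.\ terms of mean $\iota_h$. Bound the sum over $h$ by $n+1$ times its largest term, and apply the law of large numbers in mean. This proves the lemma.

For $O=\sqrt g\,T+Z$ we have $\iota_h=\sum_{r\le h}\rho_r(g)$. The differences $\rho_r(g)-\rho_r(g_{\ell_r})$ are first nonnegative and then nonpositive as $r$ grows. So the maximum is the sum of their positive parts. By \eqref{eq:step}, for every step profile $u$,
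\begin{equation}\label{eq:mi}
\frac1LI\big(V(u);\sqrt g\,T+Z\big)\to\psi(Bg)-u(g).
\end{equation}
The left side is at most $\psi(Bg)$, so the limit may be averaged over the fading.

\textbf{Precoding:} Let $t_h=g_{\ell_h}$ be the thresholds of $u_0$. Put $q_h=\exp(-\sum_{r\le h}\rho_r(t_r))$ and
\[
\tilde W=\sum_{h=1}^n\sqrt{q_{h-1}-q_h}\,A_h+\sqrt{q_n}\,Z',
\]
where $Z'$ is an independent standard Gaussian vector. Then $\tilde W$ is standard Gaussian. Lemma~\ref{lem:tree}, with $\iota_h=-\log q_h$, gives $I(V(u_0);\tilde W)=o(L)$. Apply the Transport Lemma conditionally on $V(u_0)$. It gives a standard Gaussian $W$, independent of $V(u_0)$, with $\E\|W-\tilde W\|^2=o(L)$. Therefore
\begin{equation}\label{eq:gam}
\frac1L\E\langle W,T\rangle\to\sum_{h=1}^n\sqrt{(q_{h-1}-q_h)B/n}=\Gamma(u_0).
\end{equation}

To check the equality, put $t_0=0$ and $t_{n+1}=\infty$. On $(t_h,t_{h+1})$ we have $e^{-u_0(g)}=q_h/(1+d_hg)$. There the function $\frac12(1-e^{-u_0/2})g^{-3/2}$ has the primitive $\sqrt{q_h(d_h+1/g)}-1/\sqrt g$. This piecewise primitive vanishes at $0$ and at $\infty$. If $t_h>0$, then $q_h=q_{h-1}(d_h+1/t_h)/(d_{h-1}+1/t_h)$, so passing from piece $h-1$ to piece $h$ lowers the primitive by $\sqrt{(q_{h-1}-q_h)B/n}$. If $t_h=0$, this term is zero. Summing gives \eqref{eq:gam}.

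The precoder is given a value of $V(u_0)$ and the SI $S=\sqrt Q\,W$. (If $Q=0$, it draws $W$ itself.) It draws $T$ from its conditional law given $(V(u_0),W)$ and sends $X=T-S$. Since $W$ is independent of $V(u_0)$, this reproduces the joint law of $(V(u_0),T)$. The power per symbol tends to $B+Q-2\sqrt Q\,\Gamma(u_0)$.

\textbf{Codebook Generation and Encoding:} Take independent copies of the construction for the different $\omega$. Let $U$ collect their variables $V(u_K)$. A cell $c$ of copy $\omega$ has \emph{class} $k$ if it lies below $u_k$ and above $u_{k-1}$. For a small $\delta>0$, give such a cell the rate
\[
r_c=\big(p_\omega\E[w_c(G_k)\mid\Omega=\omega]-\delta\big)^+ .
\]
For each $m_0$, draw an i.i.d.\ sequence $U^N(m_0)$. For each $m_0$ and each cell of class $1,\dots,K$, draw $\lceil e^{NLr_c}\rceil$ i.i.d.\ sequences $V_c^N$. All draws are independent. The data select $m_0$ and one codeword for each cell. In block $i$, the $i$th symbols of copy $\Omega_i$ are fed to its precoder. This creates a memoryless channel to each $(Y_j,G_j,\Omega)$.

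As $\delta\to0$, the total rate of class $k$ tends to $\E[u_k(G_k)-u_{k-1}(G_k)]$. We place $m_K$ in class $K$, then $m_{K-1}$ in what is left of classes $K$ and $K-1$, and so on. By \eqref{eq:Ra}, the messages fit after the rate reduction $\eta$.

\textbf{Decoding:} All tests are the usual threshold tests on information densities. Receiver $j$ looks for the unique $m_0$ such that $U^N(m_0)$ passes the test together with \emph{some} codewords, from the codebooks of $m_0$, of the classified cells above $v_j$. For a wrong $m_0$ all these sequences are independent of the output. By \eqref{eq:mi}, decoding succeeds for large $L$ if the common rate is less than
\[
\E[\psi(BG_j)-v_j(G_j)]-\sum_{c\text{ above }v_j}r_c .
\]
Since $u_0\preceq v_j$, the last sum is at most
\[
\sum_{k=1}^K\E\int_0^{G_k}\big[(u_k'-v_j')^+-(u_{k-1}'-v_j')^+\big]dg
=\sum_{k=1}^K\E\int_{G_k^-}^{G_k}(u_k'-v_j')^+dg .
\]
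So \eqref{eq:Rb} suffices.

Receiver $k\le K$ then decodes the cells of classes $K,\dots,k$ one at a time, passing through step profiles. By \eqref{eq:mi}, the conditional mutual information of a cell $c$ of copy $\omega$, per channel use, tends to $p_\omega\E[w_c(G_k)\mid\Omega=\omega]$. By \eqref{eq:order}, this exceeds $r_c$ whenever $r_c>0$.

The error probability averaged over codebooks thus tends to zero. By Markov's inequality, some codebook has small error probability and power at most $1+\delta$ times the average. This completes the proof.
\end{IEEEproof}

\section{Capacity Outer Bound}

\begin{theorem}\label{th:out}
$\cC_L\subseteq\cR$ for every $L\ge1$. This holds even if each receiver $k\le K$ has to decode only $m_0$ and $m_k$.
\end{theorem}

\textbf{Remark 2:} The power constraint controls a profile obtained by raising the gains of all blocks together. Comparing two unordered receivers requires changing the blocks one at a time. The profiles obtained in these two ways need not satisfy $u_0\preceq v_j$. Step 2 below modifies the mutual information so that they do.

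\subsection{Two lemmas}
For a \emph{reference} profile $u^*$, define
\[
\theta(g)=\int_g^\infty e^{-u^*(x)/2}x^{-3/2}\,dx .
\]
This is a decreasing $C^1$ bijection of $(0,\infty)$. Let $\sigma(t)$ be its inverse.

\begin{lemma}\label{lem:corr}
Let $T$, $M$ and $\Phi$ be as in Section II-A. Let $W\in\mathbb{C}^{NL}$ be standard Gaussian and independent of $M$, with any dependence on $T$. Take references $u_1^*,\dots,u_N^*$, and put $\bs(t)=(\sigma_1(t),\dots,\sigma_N(t))$. Then
\[
\frac1L\E\langle W,T\rangle\le\sum_i\Gamma(u_i^*)+\frac14\int_0^\infty\Big[\Phi(\bs(t))-\sum_iu_i^*(\sigma_i(t))\Big]dt .
\]
\end{lemma}

\begin{IEEEproof}
The bound is affine in $\Phi$, so we may condition on $M$ and take it constant. The integral converges absolutely, because $\int\psi(B\sigma_i(t))\,dt\le\int\psi(Bg)g^{-3/2}dg<\infty$ for every $B$.

Put $\tau_i=1/\sigma_i$. The definition of $\theta$ gives
\begin{equation}\label{eq:clock}
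\log\frac{\tau_i'(t)^2}{\tau_i(t)}=u_i^*(\sigma_i(t)),\qquad
\lim_{t\to\infty}\Big(\sqrt{\tau_i(t)}-\frac t2\Big)=\Gamma(u_i^*).
\end{equation}
Let $T(t)=(T_i+\sqrt{\tau_i(t)}\,Z_i)_i$, with $Z$ independent of $(T,W)$. Put $\gamma(t)=\corr(T(t),W)/L$. Then
\[
\frac1Lh(T(t))=\Phi(\bs(t))+\sum_i\log\big(\pi e\,\tau_i(t)\big).
\]
For $\delta>0$ let $\lambda_i=\tau_i(t+\delta)-\tau_i(t)$. Apply \eqref{eq:evi} to the vectors $(\lambda_i^{-1/2}T_i(t))_i$ and $(\delta^{-1}\lambda_i^{1/2}W_i)_i$. Their inner product is $\langle T(t),W\rangle/\delta$, so
\[
\frac{\gamma(t+\delta)-\gamma(t)}{\delta}\ge\frac N2+\frac14\Big[\sum_i\log\frac{\lambda_i^2}{\delta^2\tau_i(t+\delta)}-\Phi(\bs(t+\delta))\Big].
\]
Sum over finer and finer partitions of $[a,b]\subset(0,\infty)$ and use \eqref{eq:clock}:
\[
\gamma(a)\le\gamma(b)-\frac{N(b-a)}2+\frac14\int_a^b\Big[\Phi(\bs(t))-\sum_iu_i^*(\sigma_i(t))\Big]dt .
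\]
We have $\gamma(a)\ge\E\langle W,T\rangle/L$. By the Cauchy--Schwarz inequality and \eqref{eq:clock},
\[
\gamma(b)\le\sum_i\sqrt{\tau_i(b)+B_i}=\frac{Nb}2+\sum_i\Gamma(u_i^*)+o(1).
\]
Let $a\to0$ and $b\to\infty$.
\end{IEEEproof}

The next lemma turns a bound obtained by channel enhancement into a profile for indirect decoding.

\begin{lemma}\label{lem:major}
Let $c_x\in\cP_B$, $0<x<1$, satisfy $c_x\preceq c_y$ for $x\le y$. Let $a\in\cP_B$, and suppose that each $\kappa_x=\sup_g\,(c_x(g)-a(g))$ is finite. Then there is one $v\in\cP_B$ such that
\[
v(g)+\int_0^\infty(c_x'-v')^+\le a(g)+\kappa_x\qquad\text{for all $g$ and $x$}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\bar c_x=c_x-\kappa_x$. Let $f$ be the infimum of all members of $\cQ_B$ that lie above every $\bar c_x$. One such member is $a$. So $f\le a$, and $f\in\cQ_B$ by Lemma~\ref{lem:prof}(c).

Fix $y$. We claim that $f-\bar c_y$ is quasi-convex. If not, there is a bounded interval such that $f-\bar c_y$ has the same value $\lambda$ at both ends and is larger inside. Splice $\bar c_y+\lambda$ into $f$ on this interval. For any $x$, the function $\bar c_x-\bar c_y$ is monotone and is at most $\lambda$ at both ends. It is therefore at most $\lambda$ inside. The spliced function still lies above every $\bar c_x$, which contradicts the minimality of $f$.

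So the nonnegative function $f-\bar c_y$ first decreases and then increases, where either phase may be absent. Its total decrease is at most its initial value:
\[
\int_0^\infty(c_y'-f')^+\le f(0)+\kappa_y .
\]
Take $v=f-f(0)$ and use $f\le a$.
\end{IEEEproof}

\subsection{Proof of the outer bound}
\begin{IEEEproof}[Proof of Theorem~\ref{th:out}]
Let $R$ be achievable, and fix $\epsilon>0$. For a code put $T=X^N+S^N$. For a value $\omega^N$ of the CSIT sequence, define $B_i=\E[\|T_i\|^2\mid\Omega^N=\omega^N]/L$ and
\[
\Phi_k(s)=\frac1LI\big(T;Y(s)\mid m_0,m_{k+1},\dots,m_K,\ \Omega^N=\omega^N\big),\qquad k=0,\dots,K .
\]
Write $\mathbf G_j=(G_{j,i})_{i\le N}$, and define $\mathbf G_k^-$ likewise. Given $\Omega^N$, the gains are independent of $T$ and the messages. By Fano's inequality and the Gaussian maximum entropy bound, there is a code with
\begin{align}
N(R_k-\epsilon)&\le\E\big[\Phi_k(\mathbf G_k)-\Phi_{k-1}(\mathbf G_k)\big],&&1\le k\le K,\label{eq:f1}\\
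N(R_0-\epsilon)&\le\E\Big[\sum_i\psi(B_iG_{j,i})-\Phi_K(\mathbf G_j)\Big],&&1\le j\le J.\label{eq:f0}
\end{align}

For $k\ge l$ and all $s,t$ we have
\begin{equation}\label{eq:sub}
\Phi_l(s\vee t)-\Phi_l(t)\le\Phi_k(s)-\Phi_k(s\wedge t).
\end{equation}
Indeed, each side is the information about $T$ in a fresh observation with gains $(s-t)^+$, and the left side has more conditioning. In particular, $\Phi_k-\Phi_{k-1}$ is nonnegative and nondecreasing.

Fix a reference profile $u^*_\omega$ for each $\omega$; these will be chosen in Step 5. In Steps 1--4 we fix $\omega^N$, and all expectations are conditional on it. The gains of different blocks remain independent.

\textbf{Step 1 (the lowest profile):} Give block $i$ the reference $u_i^*=u^*_{\omega_i}$. Let $\varepsilon_i$ be the MMSE given all messages, and define
\[
u_{0,i}(g)=\int_0^g\varepsilon_i\big(\bs(\theta_i(x))\big)\,dx,\qquad F(s)=\sum_iu_{0,i}(s_i).
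\]
By \eqref{eq:path}, $u_{0,i}\in\cP_{B_i}$. Integrating the gradient of $\Phi_0$ along $\bs(t)$ gives $\Phi_0(\bs(t))=F(\bs(t))$. Now integrate along $s\wedge\bs(t)$ instead. Since $\varepsilon_i(s\wedge\bs(t))\ge\varepsilon_i(\bs(t))$, we get
\begin{equation}\label{eq:floor}
\Phi_k(s)\ge\Phi_0(s)\ge F(s)\qquad\text{for all $s$ and $k$}.
\end{equation}

Write $S^N=\sqrt Q\,W$, with $W$ standard Gaussian and independent of the messages. Lemma~\ref{lem:corr} and the substitutions $t=\theta_i(g)$ give
\begin{equation}\label{eq:pow}
\frac1L\E\|T-S^N\|^2\ge\sum_i\big[B_i+Q-2\sqrt Q\,\Gamma_{u_i^*}(u_{0,i})\big].
\end{equation}
Here $\Gamma_{u^*}$ is the tangent to $\Gamma$ at $u^*$:
\[
\Gamma_{u^*}(u)=\Gamma(u^*)+\frac14\int_0^\infty(u-u^*)\,e^{-u^*/2}g^{-3/2}\,dg .
\]

\textbf{Step 2 (closure):} Define
\[
\bP_k(s)=F(s)+\inf_{t\ge s}\big[\Phi_k(t)-F(t)\big].
\]
We prove four properties.
\begin{enumerate}
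\item[(i)] $F\le\bP_k\le\Phi_k$, so $\bP_k(0)=0$. Also $\bP_k-F$ is nondecreasing.
\item[(ii)] $\bP_k-\bP_{k-1}\ge\Phi_k-\Phi_{k-1}$.
\item[(iii)] The functions $\bP_k$ satisfy \eqref{eq:sub}. Thus an increment of $\bP_k$ in one coordinate can only decrease when the other coordinates grow or when $k$ is lowered.
\item[(iv)] As a function of $s_i$ alone, $\bP_k$ lies in $\cQ_{B_i}$.
\end{enumerate}

Property (i) follows from \eqref{eq:floor}. Property (ii) holds because $\Phi_k-\Phi_{k-1}$ is nondecreasing.

For (iii), take $\tilde s\ge s$ and $\tilde t\ge t$. Since $F(\tilde s\wedge\tilde t)+F(\tilde s\vee\tilde t)=F(\tilde s)+F(\tilde t)$, inequality \eqref{eq:sub} gives
\[
(\Phi_k-F)(\tilde s)+(\Phi_l-F)(\tilde t)\ge(\Phi_k-F)(\tilde s\wedge\tilde t)+(\Phi_l-F)(\tilde s\vee\tilde t).
\]
The right side is at least $(\bP_k-F)(s\wedge t)+(\bP_l-F)(s\vee t)$. Take the infimum over $\tilde s$ and $\tilde t$.

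For (iv), let $f$ be $\Phi_k$ as a function of coordinate $i$, with the other coordinates fixed. By \eqref{eq:path}, $f\in\cQ_{B_i}$. Put
\[
\bar f(g)=u_{0,i}(g)+\inf_{x\ge g}\big[f(x)-u_{0,i}(x)\big].
\]
This function is finite and continuous. The set $\{\bar f<f\}$ is a countable union of disjoint, relatively open intervals. On each of them $\bar f-u_{0,i}$ is constant. So $\bar f$ is a limit of successive splicings of $f$, and $\bar f\in\cQ_{B_i}$ by Lemma~\ref{lem:prof}(c). As a function of $s_i$, $\bP_k$ is an infimum of such functions plus constants, taken over the other coordinates of $t$. This proves (iv).

\textbf{Step 3 (the ordered receivers):} For $1\le k\le K$ define
\[
u_{k,i}(g)=\E\big[\bP_k(\mathbf G_{k,<i},\,g,\,\mathbf G^-_{k,>i})-\bP_k(\mathbf G_{k,<i},\,0,\,\mathbf G^-_{k,>i})\big].
\]
By (iv) and Lemma~\ref{lem:prof}(b), $u_{k,i}\in\cP_{B_i}$. By (i), $u_{0,i}\preceq u_{1,i}$. By (iii), $u_{k-1,i}\preceq u_{k,i}$ for $k\ge2$.

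Changing one block at a time, and using independence across blocks, we obtain
\begin{align}
\E\big[\bP_k(\mathbf G_k)-\bP_k(\mathbf G_k^-)\big]&=\sum_i\E\big[u_{k,i}(G_{k,i})-u_{k,i}(G^-_{k,i})\big],\label{eq:t1}\\
\E\,\bP_{k-1}(\mathbf G_k)&\ge\sum_i\E\,u_{k-1,i}(G_{k,i}).\label{eq:t2}
\end{align}
For $k=1$, inequality \eqref{eq:t2} follows from (i). For $k\ge2$, raise the blocks in turn from $0$ to $G_{k,i}$. When block $i$ is raised, the others are at $(\mathbf G_{k,<i},0)\le(\mathbf G_{k-1,<i},\mathbf G_{k,>i})$, so (iii) applies.

By (ii) and $\bP_K(\mathbf G_K^-)=0$,
\[
\sum_{l=k}^K\big[\Phi_l(\mathbf G_l)-\Phi_{l-1}(\mathbf G_l)\big]\le\sum_{l=k}^K\big[\bP_l(\mathbf G_l)-\bP_l(\mathbf G_l^-)\big]-\bP_{k-1}(\mathbf G_k).
\]
Take expectations, insert \eqref{eq:t1} and \eqref{eq:t2}, and regroup:
\begin{equation}\label{eq:priv}
\sum_{l=k}^K\E\big[\Phi_l(\mathbf G_l)-\Phi_{l-1}(\mathbf G_l)\big]\le\sum_i\sum_{l=k}^K\E\big[u_{l,i}(G_{l,i})-u_{l-1,i}(G_{l,i})\big].
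\end{equation}

\textbf{Step 4 (an arbitrary receiver):} Fix $j\le J$. Recall that the ordered gains of block $i$ are functions of a uniform variable $\xi_i$. Let $c_{i,\xi_i}$ vanish at $0$ and have derivative
\[
u_{k,i}'\ \text{ on }(G^-_{k,i},G_{k,i})\quad(1\le k\le K),\qquad u_{0,i}'\ \text{ on }(G_{1,i},\infty).
\]
Its residual power is nonincreasing, so it lies in $\cP_{B_i}$. It increases with $\xi_i$ in the order $\preceq$, because the gains do.

We choose virtual gains $\tilde G_1,\dots,\tilde G_N$ in turn, with $\tilde G_i$ a function of $\xi_i$ alone. Once the rules for the earlier blocks are fixed, put
\[
a_i(g)=\E\big[\bP_K(\tilde{\mathbf G}_{<i},\,g,\,\mathbf G_{j,>i})-\bP_K(\tilde{\mathbf G}_{<i},\,0,\,\mathbf G_{j,>i})\big].
\]
By (iv) and (i), $a_i\in\cP_{B_i}$ and $a_i\succeq u_{0,i}$. Hence $c_{i,\xi_i}-a_i$ is nonincreasing beyond $G_{1,i}$. Let $\tilde G_i\in[0,G_{1,i}]$ be its smallest maximizer. Changing one block at a time gives
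\begin{equation}\label{eq:v1}
\E\,\bP_K(\mathbf G_j)=\E\,\bP_K(\tilde{\mathbf G})+\sum_i\E\big[a_i(G_{j,i})-a_i(\tilde G_i)\big].
\end{equation}

Since $\tilde{\mathbf G}\le\mathbf G_1$,
\[
\bP_K(\tilde{\mathbf G})=\sum_{k=1}^K\big[\bP_K(\tilde{\mathbf G}\wedge\mathbf G_k)-\bP_K(\tilde{\mathbf G}\wedge\mathbf G_k^-)\big].
\]
Expand the $k$th term one block at a time. By (iii), the increment in block $i$ can only decrease if we replace $\bP_K$ by $\bP_k$ and raise the other blocks to $(\mathbf G_{k,<i},\mathbf G^-_{k,>i})$. Therefore
\begin{equation}\label{eq:v2}
\E\,\bP_K(\tilde{\mathbf G})\ge\sum_i\sum_{k=1}^K\E\big[u_{k,i}(\tilde G_i\wedge G_{k,i})-u_{k,i}(\tilde G_i\wedge G^-_{k,i})\big]=\sum_i\E\,c_{i,\xi_i}(\tilde G_i).
\end{equation}
Combining $\Phi_K\ge\bP_K$, \eqref{eq:v1} and \eqref{eq:v2}, we get
\[
\E\,\Phi_K(\mathbf G_j)\ge\sum_i\E\Big[a_i(G_{j,i})+\sup_g\big(c_{i,\xi_i}(g)-a_i(g)\big)\Big].
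\]

By Lemma~\ref{lem:major}, there is $v\in\cP_{B_i}$ such that the $i$th term is at least
\[
\int_0^\infty\Big[\Pr(G_{j,i}>g)\,v'(g)+\E\big(c'_{i,\xi_i}(g)-v'(g)\big)^+\Big]dg .
\]
As a function of the number $v'(g)$, the integrand is nonincreasing below $u_{0,i}'(g)$ and nondecreasing above $u_{K,i}'(g)$. So we may clip the residual power of $v$ between those of $u_{0,i}$ and $u_{K,i}$. By Lemma~\ref{lem:prof}(a), the result is a profile $v_{j,i}$ with $u_{0,i}\preceq v_{j,i}\preceq u_{K,i}$. It satisfies
\begin{equation}\label{eq:com}
\E\,\Phi_K(\mathbf G_j)\ge\sum_i\E\Big[v_{j,i}(G_{j,i})+\sum_{k=1}^K\int_{G^-_{k,i}}^{G_{k,i}}(u_{k,i}'-v_{j,i}')^+dg\Big].
\end{equation}
The profiles $u_{k,i}$ are the same for all $j$.

\textbf{Step 5 (averaging and choice of the references):} For each $\omega$, average $B_i$, $u_{k,i}$ and $v_{j,i}$ over a uniform $i$ and over $\Omega^N$ given $\Omega_i=\omega$. By Lemma~\ref{lem:prof}(b), this gives a design. Use \eqref{eq:f1}, \eqref{eq:f0}, \eqref{eq:priv} and \eqref{eq:com}, with the concavity of $\psi$ and the convexity of $x^+$. They show that the design satisfies \eqref{eq:Ra} and \eqref{eq:Rb} for the rates $R_k-\epsilon$, $0\le k\le K$. The triangle inequality gives $\E B\le(\sqrt P+\sqrt Q)^2$, and \eqref{eq:pow} gives
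\begin{equation}\label{eq:lin}
P\ge\E\big[B+Q-2\sqrt Q\,\Gamma_{u^*}(u_0)\big].
\end{equation}

Let $\mathcal D$ be the set of all designs that satisfy this bound on $\E B$ and satisfy \eqref{eq:Ra} and \eqref{eq:Rb} for these rates. It is convex and compact, and it does not depend on the references. It is nonempty, because the construction works for any references. Choose a design in $\mathcal D$ that minimizes the right side of \eqref{eq:Rc}. Denote its powers by $B^*_\omega$, and take its lowest profiles as the references $u_\omega^*$.

Run the construction with these references. It gives a design in $\mathcal D$ that satisfies \eqref{eq:lin}. The derivative of the right side of \eqref{eq:Rc} at the minimizer, in the direction of this design, is nonnegative. Differentiation under the integral is allowed because $\psi(Bg)g^{-3/2}$ is integrable. Thus
\[
\E\big[B^*+Q-2\sqrt Q\,\Gamma(u^*)\big]\le\E\big[B+Q-2\sqrt Q\,\Gamma_{u^*}(u_0)\big]\le P .
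\]
So the minimizer satisfies \eqref{eq:Rc} as well. Letting $\epsilon\to0$ and using compactness gives $R\in\cR$.
\end{IEEEproof}

\section{Capacity Region in the Long-Coherence Limit}

\subsection{Capacity theorem}
\begin{theorem}\label{th:cap}
For the channel of Definitions 1 and 2, $\cC_L\subseteq\cR$ for every $L$, and $\cC_L\to\cR$ in Hausdorff distance as $L\to\infty$. The same is true if each receiver $k\le K$ wants only $m_0$ and $m_k$.
\end{theorem}

\textbf{Corollary 3.1:} Let $K=1$, so that \eqref{eq:order} is void and no two receivers need be comparable. The limit of $\cC_L$ is the set of nonnegative $(R_0,R_1)$ such that
\begin{align*}
R_1&\le\E\big[u_1(G_1)-u_0(G_1)\big],\\
R_0&\le\E\big[\psi(BG_j)-v_j(G_j)\big]-\E\big[u_1(G_1)-v_j(G_1)\big],\qquad j=1,\dots,J,
\end{align*}
for some design that satisfies \eqref{eq:Rc}. The case $J=3$ with $G_2\le G_1$ is the fading Gaussian form of the MBC with transmitter-only SI in \cite[Sec.~III-A]{bh}.

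\textbf{Remark 3:} The block-fading form of the channel in \cite[Sec.~V]{bh} is the case $J=K=3$, $Q=0$, $R_0=0$. The inner bound given there uses constant residual powers. Taking $K=2$ and $J=3$ instead keeps the three nested messages of that model and removes every order assumption on its third receiver.

\begin{IEEEproof}
The inclusion is Theorem~\ref{th:out}. For the convergence, apply Theorem~\ref{th:in} to a finite $\eta$-net of the compact set $\cR$. The inner bound meets the stronger decoding requirement, and the outer bound uses only the weaker one. In the corollary, $v_j\preceq u_1$, so the integral in \eqref{eq:Rb} equals $u_1(G_1)-v_j(G_1)$.
\end{IEEEproof}

\subsection{A closed form under certain conditions}
Suppose that the first $K$ receivers report their gains to the transmitter, while the gains of the others remain partly or wholly unknown.

\begin{theorem}\label{th:closed}
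Let $Q=0$, and let $G_1\ge\dots\ge G_K$ be functions of $\Omega$. Then the limit of $\cC_L$ is the set of nonnegative rates such that
\begin{align*}
\sum_{l=k}^KR_l&\le\sum_{l=k}^K\E\log\frac{1+P_lG_l}{1+P_{l-1}G_l},&&k=1,\dots,K,\\
R_0&\le\E\Big[\psi(BG_j)-\sum_{k=1}^K\log\frac{1+P_k\,(G_j\wedge G_k)}{1+P_{k-1}(G_j\wedge G_k)}\Big],&&j=1,\dots,J,
\end{align*}
for some functions $0=P_0\le P_1\le\dots\le P_K\le B$ of $\Omega$ with $\E B\le P$.
\end{theorem}

\textbf{Remark 4:} Let $K=1$ and let $\Omega$ be constant. With ordinary two-layer Gaussian superposition, receiver $j$ either treats the private signal as noise or decodes it. It loses the rate $\min\{\E\psi(P_1G_j),\psi(P_1G_1)\}$. By Theorem~\ref{th:closed}, the optimal loss in the limit is $\E\min\{\psi(P_1G_j),\psi(P_1G_1)\}$. This is strictly smaller whenever $P_1>0$ and $G_j$ falls on each side of $G_1$ with positive probability.

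\begin{IEEEproof}
For achievability take $u_k=\psi_{P_k}$. Let every $v_j$ have residual power $P_k$ on $(G_k^-,G_k)$ and $0$ beyond $G_1$. Then the integrals in \eqref{eq:Rb} vanish, and
\begin{equation}\label{eq:vj}
v_j(g)=\sum_{k=1}^K\big[\psi_{P_k}(g\wedge G_k)-\psi_{P_k}(g\wedge G_k^-)\big]=\sum_{k=1}^K\log\frac{1+P_k(g\wedge G_k)}{1+P_{k-1}(g\wedge G_k)} .
\end{equation}

For the converse, fix a design and a value of $\Omega$. Let $D_k$ be the residual power of $u_k$. We choose the $P_k$ inductively. Suppose that $D_{k-1}\ge P_{k-1}$ on $(0,G_k)$, which holds for $k=1$. If $G_k^-=G_k$, put $P_k=P_{k-1}$. Otherwise choose $P_k\in[P_{k-1},B]$ so that $\psi_{P_k}$ and $u_k$ have the same increment over $[G_k^-,G_k]$. Since $D_k$ is nonincreasing and $D_k\ge D_{k-1}$, in both cases $D_k\ge P_k$ on $(0,G_k^-)$, and
\begin{equation}\label{eq:part}
u_k(g)-u_k(G_k^-)\ge\psi_{P_k}(g)-\psi_{P_k}(G_k^-),\qquad G_k^-\le g\le G_k .
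\end{equation}

The sum in \eqref{eq:Ra} equals $\sum_{l\ge k}[u_l(G_l)-u_l(G_l^-)]-u_{k-1}(G_k)$. Replacing each $u_l$ by $\psi_{P_l}$ keeps the brackets fixed and does not increase $u_{k-1}(G_k)$. This gives the first family of bounds. Next, $u_k'\le v_j'+(u_k'-v_j')^+$ and $v_j'\ge0$, so
\[
v_j(g)+\sum_{k=1}^K\int_{G_k^-}^{G_k}(u_k'-v_j')^+\ge\sum_{k=1}^K\big[u_k(g\wedge G_k)-u_k(g\wedge G_k^-)\big].
\]
By \eqref{eq:part}, the right side is at least the sum in \eqref{eq:vj}. Inserting this in \eqref{eq:Rb} gives the second family.
\end{IEEEproof}

\section{Conclusion}
We found the long-coherence capacity region of a scalar fading Gaussian BC with transmitter-only Gaussian SI and finite-valued partial CSIT. Only the receivers that want more than the common message have to be ordered, and any number of further receivers may be added. The inner bound uses one code in which each receiver chooses its own part for indirect decoding. The outer bound holds at every coherence length and rests on a closure of the mutual information function. The exact region at a fixed coherence length, and private messages for two unordered receivers, are not settled here.

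\end{document}
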